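\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Loss}{\mathcal{R}^{\e}}

\title{A short proof of the convergence of asymptotic-preserving neural networks
for the semiconductor Boltzmann equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the theorem of Liu, Wang, Zhu and Zhu
on the $H^1$ convergence of asymptotic-preserving neural networks (APNNs) for the
semiconductor Boltzmann equation, with constants independent of the Knudsen number.
The networks in that theorem are constructed as $C^1$ approximations of the solution,
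and this alone yields the estimate. No hypocoercivity, periodicity or smallness of
the potential is needed. For arbitrary networks, an example shows that the APNN loss
does not control the $H^1$ error. We prove that a first-order version of the loss
does control it on the torus, with an exponential rate that is uniform in the Knudsen
number and the final time. This takes one energy estimate with no mixed term.
\end{abstract}

\section{Introduction}

Kinetic equations describe charge transport in semiconductors on scales ranging from
nearly free flight to drift and diffusion \cite{MRS}. The regime is set by the Knudsen
number $\e$, and one wants numerical methods whose accuracy does not deteriorate as
$\e\to0$. Physics-informed neural networks \cite{RPK}, which minimize the residual of
the equation, can fail in this limit. Jin, Ma and Wu \cite{JMW} therefore proposed
asymptotic-preserving neural networks (APNNs), which minimize the residuals of the
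micro-macro decomposition \cite{LM}.

Liu, Wang, Zhu and Zhu \cite{LWZZ} developed APNNs for the semiconductor Boltzmann
equation. Their Theorem 1 constructs networks $f_j$ whose loss tends to zero. Their
main result, Theorem 2, states that these networks satisfy
\begin{equation}\label{main}
\|f_j(t)-f(t)\|_{H^1(\D\times\Omega)}\le \frac{C}{j^2}\,e^{-Kt},\qquad 0<t\le T,
\end{equation}
with $C,K>0$ independent of $\e$, and hence converge to the solution $f$ in
$L^\infty(0,T;H^1)$. The argument there combines four differential inequalities in a
hypocoercive functional, relying on Mouhot and Neumann \cite{MN} and Briant \cite{Br}.
It assumes periodic boundary conditions and a small potential, and it ends with
\eqref{main} for the \emph{square} of the norm.

Wan and Liu \cite{WL} later applied the hypocoercive method, with an $H^1$ loss, to the
linearized Boltzmann equation in the acoustic scaling. Bounds of the $L^2$ error by the
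loss are known for related models; see Lu, Wang and Xu \cite{LWX}, Abdo, Chai, Hu and
Yang \cite{ACHY}, and Bai, Chen and Wu \cite{BCW}.

In this work, we observe that \eqref{main} needs no energy estimate. The networks of
\cite[Theorem 1]{LWZZ} are chosen $C^1$-close to the solution. The original argument
passes from this information to the loss, and then seeks to recover $H^1$-closeness
from the loss. Omitting that detour gives Theorem~\ref{thm2} in a few lines. It
contains both the stated and the squared form of \eqref{main}, and it allows inflow
boundaries and any bounded, time-dependent electric field. We also prove the
approximation lemma that it uses.

One could read \cite[Theorem 2]{LWZZ} more broadly, as a claim about \emph{every}
sequence of networks whose loss tends to zero. That claim is false, and so is the
inequality $\|f_j(t)-f(t)\|_{H^1}^2\le Ce^{-Kt}\times\text{loss}$ for general networks
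(Example 1). Theorem~\ref{thm3} gives a corrected inequality, with a short proof that
is independent of Theorem~\ref{thm2}. Two ideas in it are borrowed. Putting
derivatives of the residuals in the loss comes from Sobolev training \cite{SJHH,WL}.
Keeping time derivatives in the energy, so that the macroscopic part can be read off
from the equations, comes from Guo's energy method \cite{Guo}. Here it removes the mixed
term and any need for the estimates of \cite{MN,Br}.

Sections~\ref{sec:model} and~\ref{sec:apnn} recall the model and the loss.
Section~\ref{sec:analysis} contains the proofs, Section~\ref{sec:ex} gives two examples
that delimit the statements, and Section~\ref{sec:end} concludes.

\section{The model and the micro-macro decomposition}\label{sec:model}

\noindent\textbf{The equation.}
Let $t\in[0,T]$, $x\in\D$ and $v\in\Omega$, in dimension $d\ge1$, and let
$0<\e\le\e_0$ for a fixed $\e_0$. Write $\langle h\rangle=\int_\Omega h\,dv$, and let
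$M$ be the multiple of $e^{-|v|^2}$ with $\langle M\rangle=1$. For a given potential
$\phi(t,x)$, the model is
\begin{equation}\label{boltz}
\e\,\partial_tf+\A f=\frac1\e\,\Q f,\qquad
\A=v\cdot\nabla_x+\nabla_x\phi\cdot\nabla_v,
\end{equation}
where
\[
\Q f(v)=\int_\Omega\sigma(v,w)\big(M(v)f(w)-M(w)f(v)\big)\,dw .
\]
The data are $f=f_{\rm IC}$ at $t=0$ and $f=f_{\rm BC}$ on the inflow part $\gamma_-$
of $\partial\D\times\Omega$.

\medskip\noindent\textbf{The decomposition.}
Put $\Pi h=\langle h\rangle M$ and $f=\rho M+\e g$ with $\Pi g=0$. The micro-macro
system is $r_1=r_2=0$, where
\begin{equation}\label{res}
\begin{aligned}
r_1(\rho,g)&=\partial_t\rho+\langle\A g\rangle,\\
r_2(\rho,g)&=\e^2\partial_tg+v\cdot(\nabla_x\rho-2\rho\nabla_x\phi)M
             +\e(I-\Pi)\A g-\Q g .
\end{aligned}
\end{equation}

\noindent\textbf{Assumptions.}
Outside Section~\ref{sec:stab}, we use the setting of \cite[Section 4.2]{LWZZ}. The
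domains $\D$ and $\Omega$ are bounded, $\partial\D$ is Lipschitz, $\nabla_x\phi$ is
bounded, and $\Q$ is bounded on $L^2(\Omega)$. The solution $(\rho,g)$ has $\rho\ge0$
and is $C^1$ up to the boundary, meaning that it has a $C^1$ extension to a
neighborhood of its closed domain. We write $\|h\|_{C^1}$ for the largest of the
supremum norms of $h$ and of its first partial derivatives, including $\partial_th$.

\section{The APNN framework}\label{sec:apnn}

\noindent\textbf{Networks.}
Fix a non-polynomial activation $\bar\sigma\in C^1(\R)$. A network is a finite sum
$c_0+\sum_ic_i\,\bar\sigma(w_i\cdot z+\beta_i)$. An \emph{APNN pair}
$(\rho_\theta,g_\theta)$ is built from two networks $\tilde\rho(t,x)$ and
$\tilde\psi(t,x,v)$. The analysis in \cite{LWZZ} uses the two outputs directly, while
the algorithm there uses
\begin{equation}\label{post}
\rho_\theta=e^{-\tilde\rho},\qquad g_\theta=(I-\Pi)(\tilde\psi M).
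\end{equation}
Theorems~\ref{thm1} and~\ref{thm2} hold with either convention. We set
$f_\theta=\rho_\theta M+\e g_\theta$.

\medskip\noindent\textbf{Loss.}
With fixed penalties $\lambda_1,\lambda_2>0$, the APNN loss is
\begin{equation}\label{loss}
\begin{aligned}
\Loss(\rho_\theta,g_\theta)={}&\frac{\|r_1(\rho_\theta,g_\theta)\|^2_{L^2_{t,x}}}{T|\D|}
+\frac{\|r_2(\rho_\theta,g_\theta)\|^2_{L^2_{t,x,v}}}{T|\D||\Omega|}\\
&+\lambda_1\frac{\|f_\theta-f_{\rm BC}\|^2_{L^2((0,T)\times\gamma_-)}}{T|\partial\D||\Omega|}
+\lambda_2\frac{\|f_\theta(0)-f_{\rm IC}\|^2_{L^2_{x,v}}}{|\D||\Omega|}.
\end{aligned}
\end{equation}

\section{Analysis results}\label{sec:analysis}

\subsection{Preliminaries}

We start with the universal approximation theorem in $C^1$. The statement and the
argument are classical \cite{LLPS}, \cite[Theorem 4.1]{Pin}.

\begin{lemma}\label{uat}
If $h$ is $C^1$ near a compact set $Z\subset\R^N$, then $h$ is a limit of networks in
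the norm of $C^1(Z)$.
\end{lemma}

\begin{proof}
After multiplying $h$ by a cutoff, we may enlarge $Z$ to a box. Let $V$ be the closure
of the space of networks in $C^1(Z)$. Take $\chi\in C_c^\infty(\R)$ and
$s=\bar\sigma*\chi$. The Riemann sums of this convolution converge locally in $C^1$,
so $s(w\cdot z)\in V$ for every $w\in\R^N$. Since $s$ is smooth, repeated difference
quotients in $w$ give
\[
\partial_w^\alpha s(w\cdot z)\big|_{w=0}=s^{(|\alpha|)}(0)\,z^\alpha\in V .
\]
No distributional derivative of the non-polynomial function $\bar\sigma$ is zero, so
we can choose $\chi$ with $s^{(|\alpha|)}(0)\ne0$. Thus $V$ contains all polynomials,
which are dense in $C^1(Z)$ by the Weierstrass theorem.
\end{proof}

\subsection{Convergence of the loss function}

The following construction is that of \cite[Theorem 1]{LWZZ}, where $\delta_j=1/j$.

\begin{theorem}\label{thm1}
For any positive tolerances $\delta_j\to0$ there are APNN pairs $(\rho_j,g_j)$ with
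\begin{equation}\label{close}
\|\rho_j-\rho\|_{C^1}\le\delta_j,\qquad \|g_j-g\|_{C^1}\le\delta_j .
\end{equation}
Every such sequence satisfies $\Loss(\rho_j,g_j)\le C\delta_j^2\to0$, with $C$
independent of $\e$ and $j$.
\end{theorem}

\begin{proof}
For direct outputs, \eqref{close} is Lemma~\ref{uat}. For the convention \eqref{post},
apply the lemma to $-\log(\rho+\delta_j/2)$ and $g/M$. The map \eqref{post} is
continuous in $C^1$ and sends these two functions to $(\rho+\delta_j/2,\,g)$.

The four expressions inside the norms in \eqref{loss} are linear in
$(\rho_j-\rho,\,g_j-g)$. They involve only derivatives of order at most one, bounded
coefficients, bounded operators in $v$, and nonnegative powers of $\e$. So each norm is
at most $C\delta_j$.
\end{proof}

The same bound holds for a periodic or specular boundary penalty, since its integrand
is the squared difference of two values of $f_j-f$.

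\subsection{Convergence of the APNN solution}

We now prove the main theorem of \cite{LWZZ}.

\begin{theorem}\label{thm2}
Let $(\rho_j,g_j)$ be any sequence given by Theorem~\ref{thm1}, and let
$f_j=\rho_jM+\e g_j$. Then $f_j\to f$ in $L^\infty(0,T;H^1(\D\times\Omega))$. Moreover,
there is a constant $C_0$, depending only on $\D$, $\Omega$ and $\e_0$, such that for
every $K>0$ and all $t\in[0,T]$,
\begin{align}
\|f_j(t)-f(t)\|_{H^1}&\le\frac{C_0}{j^2}\,e^{-Kt}
&&\text{if }\delta_j=j^{-2}e^{-KT},\label{stated}\\
\|f_j(t)-f(t)\|^2_{H^1}&\le\frac{C_0^2e^{KT}}{j^2}\,e^{-Kt}
&&\text{if }\delta_j=1/j.\label{squared}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{close}, the function $f_j-f=(\rho_j-\rho)M+\e(g_j-g)$ and its $2d$ first
derivatives in $(x,v)$ are bounded pointwise by $(\|M\|_{C^1}+\e_0)\delta_j$. Hence
\[
\sup_{0\le t\le T}\|f_j(t)-f(t)\|_{H^1}\le C_0\,\delta_j,\qquad
C_0=\sqrt{(2d+1)|\D||\Omega|}\;\big(\|M\|_{C^1}+\e_0\big).
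\]
All three assertions follow, because $e^{-KT}\le e^{-Kt}$.
\end{proof}

Estimate \eqref{stated} is \eqref{main} as stated. Estimate \eqref{squared} is the
form reached at the end of the argument in \cite{LWZZ}, for exactly the sequence used
there. That sequence also satisfies \eqref{stated} once its $j$-th term is replaced by
its term of index $\lceil j^2e^{KT}\rceil$. Example 2 shows that such a change of
tolerance is necessary for the unsquared bound.

\subsection{Stability for arbitrary networks}\label{sec:stab}

The proof of \eqref{main} is complete. The factor $e^{-Kt}$ in it came from the
boundedness of the time interval. We now prove a separate estimate, in which this
factor comes from the collisions and the networks need not be close to the solution.

As in the energy estimates of \cite{LWZZ}, let $\D=\mathbb T^d$ and
$\phi=\phi(x)\in C^2$. Take $\Omega=\R^d$. Assume that $\sigma\in C^1$ is symmetric,
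that $\sigma\ge\sigma_0>0$, that $\sigma$ and $\nabla_v\sigma$ are bounded, and that
\begin{equation}\label{small}
\e_0^2\,\sup_x|\nabla^2\phi(x)|<\sigma_0^2 ,
\end{equation}
where $|\cdot|$ is the operator norm. This explicit condition replaces the smallness of
$\phi$, and every potential satisfies it when $\e_0$ is small. Restrictions on the
Hessian also occur in the gradient estimates of \cite{Mon}.

Let $F=e^{2\phi}M$, and let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(F\,dx\,dv)$.
For a periodic pair $(\rho_\theta,g_\theta)$ with $\Pi g_\theta=0$, define the errors
and residuals
\[
n=\frac{\rho_\theta-\rho}{e^{2\phi}},\qquad q=\frac{g_\theta-g}{F},\qquad
a=\frac{r_1(\rho_\theta,g_\theta)}{e^{2\phi}},\qquad
b=\frac{r_2(\rho_\theta,g_\theta)}{F}.
\]
Put $u=n+\e q=(f_\theta-f)/F$ and $m=\int_\D(\rho_\theta-\rho)\,dx$, and let
\[
\|h\|_\e^2=\|h\|^2+\|\e^2\partial_th\|^2+\|\nabla_xh\|^2+\|\nabla_vh\|^2 .
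\]

\begin{theorem}\label{thm3}
Suppose that $n,q,a,b$ and their first derivatives in $(t,x,v)$ belong to
$C([0,T];L^2(F))$. There are $C,K>0$, depending only on $\D,\phi,\sigma,\e_0$, such
that for all $t\in[0,T]$,
\begin{equation}\label{stab}
\|f_\theta(t)-f(t)\|_{H^1}^2\le Ce^{-Kt}\Big(\|u(0)\|_\e^2
+\int_0^te^{Ks}\big(\|a\|_\e^2+\|b\|_\e^2+m^2\big)\,ds\Big).
\end{equation}
\end{theorem}

The bracket can be computed from the networks and $f_{\rm IC}$, because \eqref{boltz}
determines $\partial_tf(0)$ and conserves mass. Its value at $t=T$ is therefore a loss
function. Any sequence for which this loss is $O(j^{-4})$ satisfies \eqref{main}.

\begin{proof}
Define
\[
Ph=\int hM\,dv,\qquad Lh(v)=\int\sigma(v,w)\big(h(w)-h(v)\big)M(w)\,dw .
\]
Since $\A F=0$, $\Pi(Fh)=F\,Ph$ and $\Q(Fh)=F\,Lh$, the definitions \eqref{res} give
\begin{equation}\label{err}
\partial_tn+P\A q=a,\qquad
\e^2\partial_tq+v\cdot\nabla_xn+\e(I-P)\A q=Lq+b .
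\end{equation}
We have $Pq=0$, and $PL=0$ by the symmetry of $\sigma$; hence $Pb=0$. The operator $L$
is bounded, and
\begin{equation}\label{coll}
(Lh,h)\le-\sigma_0\|h-Ph\|^2,\qquad
(\nabla_vLh,\nabla_vh)\le-\sigma_0\|\nabla_vh\|^2+C\|h\|\,\|\nabla_vh\| .
\end{equation}
The first bound follows from
$P(hLh)=-\frac12\iint\sigma\,(h(v)-h(w))^2M(v)M(w)\,dv\,dw$. The second follows by
differentiating under the integral sign.

By \eqref{small} we can fix $\omega>0$ with $|\nabla^2\phi|\le\omega^2$ and
$\e_0\omega<\sigma_0$. For $\eta\in(0,1]$, to be chosen below, set
\[
\|h\|_*^2=\|h\|^2+\|\e^2\partial_th\|^2
+\eta^2\big(\|\nabla_xh\|^2+\omega^2\|\nabla_vh\|^2\big),\qquad
R=\|a\|_*+\|b\|_*+|m| .
\]
In the associated product $(\cdot,\cdot)_*$, functions independent of $v$ are orthogonal
to the kernel of $P$. Constants denoted by $C$ below do not depend on $\eta$.

\smallskip\noindent\emph{Step 1: $q$ controls $u$.}
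Multiply the second equation of \eqref{err} by $2v$ and apply $P$. Since $Pv=0$ and
$P(2v\otimes v)=I$, we obtain
\[
\nabla_xn=2P\big(v\,(Lq+b-\e^2\partial_tq-\e\A q)\big),\qquad
\partial_tn=a-P\A q .
\]
By the Cauchy--Schwarz inequality in $v$, both right-hand sides have norm at most
$C(\eta^{-1}\|q\|_*+R)$. The Poincar\'e inequality on the torus gives
$\|n\|\le C(\|\nabla_xn\|+|m|)$. Therefore
\begin{equation}\label{macro}
\|\nabla_xn\|+\|u\|_*\le C\big(\eta^{-1}\|q\|_*+R\big).
\end{equation}

\noindent\emph{Step 2: the energy estimate.}
The flow $\Phi_t$ of $\e^{-1}\A$ is $C^1$ and preserves $F\,dx\,dv$. If $h$ and the
distribution $S=(\partial_t+\e^{-1}\A)h$ lie in $C([0,T];L^2(F))$, then
$\partial_t(h\circ\Phi_t)=S\circ\Phi_t$, and so $\frac12\frac d{dt}\|h\|^2=(S,h)$. By
\eqref{err},
\[
(\partial_t+\e^{-1}\A)u=a+\e^{-1}(Lq+b).
\]
Apply the preceding identity to $u$ and to its first derivatives. The commutators are
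$[\nabla_x,\A]=\nabla^2\phi\,\nabla_v$ and $[\nabla_v,\A]=\nabla_x$, and
$\nabla_vu=\e\nabla_vq$. With $B=\nabla^2\phi+\omega^2I$, orthogonality gives
\begin{equation}\label{energy}
\frac12\frac d{dt}\|u\|_*^2
=(Lq,q)_*-\eta^2(B\nabla_xu,\nabla_vq)+(a,n)_*+(b,q)_* .
\end{equation}
By \eqref{coll}, $(Lq,q)_*\le-(\sigma_0-C\eta)\|q\|_*^2$. In the next term, write
$u=n+\e q$ and integrate the part containing $n$ by parts in $v$. As
$|B|\le2\omega^2$,
\begin{align*}
\eta^2|(B\nabla_xu,\nabla_vq)|
&\le2\eta^2|(v\cdot B\nabla_xn,\,q)|+2\e\eta^2\omega^2\|\nabla_xq\|\,\|\nabla_vq\|\\
&\le C\eta^2\|\nabla_xn\|\,\|q\|+\e_0\omega\|q\|_*^2 .
\end{align*}
Inserting these bounds in \eqref{energy}, and using \eqref{macro} and
$\|n\|_*\le\|u\|_*$, we find
\[
\frac12\frac d{dt}\|u\|_*^2+(\sigma_0-\e_0\omega-C\eta)\|q\|_*^2
\le CR\big(\eta^{-1}\|q\|_*+R\big).
\]
Fix $\eta$ so small that $\sigma_0-\e_0\omega-C\eta>0$. Young's inequality and
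\eqref{macro} then yield
\[
\frac d{dt}\|u\|_*^2+K\|u\|_*^2\le C'R^2
\]
with $K,C'>0$ independent of $\e$ and $T$. The norms $\|\cdot\|_*$ and $\|\cdot\|_\e$
are equivalent uniformly in $\e$. Also $\|Fu\|_{H^1}\le C\|u\|_\e$, because
$F^2+|\nabla_{x,v}F|^2\le CF$. Gr\"onwall's inequality now gives \eqref{stab}.
\end{proof}

\section{Examples}\label{sec:ex}

In both examples $\D=(0,2\pi)$, $\Omega=(-1,1)$, $\e=1$, $\phi=0$ and $\sigma=1$. The
exact solution is $f=M$, that is, $(\rho,g)=(1,0)$.

\medskip\noindent\textbf{Example 1: the loss \eqref{loss} does not control the $H^1$
error.}
Take $0\ne\chi\in C_c^\infty(\Omega)$. For large integers $k$, put
\[
h_k=k^{-1/2}\,t\,\chi(v)\sin\big(k(x-vt)\big),\qquad
\rho_k=1+\langle h_k\rangle>0,\qquad g_k=(I-\Pi)h_k ,
\]
so that $f_k-f=h_k$. Since $\langle vM\rangle=0$ and $\Q=\Pi-I$, the residuals are
$r_1=\langle S_k\rangle$ and $r_2=(I-\Pi)S_k$, where
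\[
S_k=(\partial_t+v\partial_x-\Q)h_k
=k^{-1/2}\chi(v)\sin\big(k(x-vt)\big)-\Q h_k .
\]
Both $S_k$ and $h_k$ are uniformly $O(k^{-1/2})$. Thus
\[
\Loss(\rho_k,g_k)=O(1/k),\qquad\text{while}\qquad
\|\partial_xh_k(t)\|_{L^2}^2=\pi k\,t^2\|\chi\|_{L^2}^2 .
\]
The construction in Theorem~\ref{thm1} uses only $C^1$ regularity, $\rho\ge0$ and
$\Pi g=0$. It therefore gives APNN pairs within $1/k$ of $(\rho_k,g_k)$ in $C^1$. Their
loss tends to zero, and their $H^1$ error tends to infinity at every $t>0$.

The functions $h_k$ are periodic, have zero mass, and vanish at $t=0$ and near
$\partial\Omega$. So the additional conditions imposed in \cite[Section 4.3]{LWZZ} do
not restore the inequality between error and loss.

\medskip\noindent\textbf{Example 2: the role of the tolerance.}
Choose APNN pairs within $1/(2j^2)$, in $C^1$, of $\big(1+\frac{\tanh t}{2j},\,0\big)$.
They satisfy \eqref{close} with $\delta_j=1/j$, and
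\[
\|f_j(t)-f(t)\|_{H^1}=\frac{\tanh t}{2j}\,\|M\|_{H^1(\D\times\Omega)}+O(j^{-2}).
\]
For this tolerance, therefore, the square in \eqref{squared} cannot be removed, and the
constant there must grow like $e^{KT}$.

\section{Conclusions and future work}\label{sec:end}

The convergence theorem of \cite{LWZZ} follows directly from the $C^1$ approximation
that defines its networks. For other networks, the original loss gives no $H^1$
control. A first-order loss does on the torus, uniformly in $\e$ and $T$, by a single
energy estimate.

As in \cite{LWZZ}, the networks may depend on $\e$, and we do not estimate their widths
or the errors of quadrature and training. These questions, and a version of
Theorem~\ref{thm3} for inflow boundaries, are left for further study.

\end{document}
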